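\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\title{Wideband Minimum Redundancy Arrays for Periodogram Averaging: Exact Designs and Sensor--Bandwidth Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For uncorrelated far-field sources with flat spectra, averaging spatial periodograms over a band with frequency ratio $\rho=1+\eps$ stretches each baseline $d$ of a linear array into the lag interval $[d,\rho d]$. This paper asks how few sensors let these intervals fill a $P\times P$ augmented covariance matrix (ACM). When $\rho^3\geq\rho+1$, that is $\rho\geq1.3247\ldots$, we give an exactly optimal array for every number of sensors $N$. Its ACM dimension grows as $(1+\rho)^N$, and this rate is unattainable for every smaller $\rho>1$. For $0<\eps\leq1/3$ and all $P\geq2$, we determine the minimum number of sensors up to absolute constants. It is of order $\log P/\sqrt{\eps\log(1/\eps)}$ when $P\geq\eps^{-2}$. Under a Gaussian model with independent frequency bins, the proposed arrays consistently enumerate up to $P-1$ sources from one snapshot as the number of bins grows. If diffuse fields are admitted, matching sensor lower bounds hold for any estimator of the ACM eigenvalues, with $P$ reduced by a factor logarithmic in the amount of data.
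\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} linear arrays resolve more sources than sensors because each sensor pair measures one lag of the spatial correlation function. An array that measures the lags $0,\ldots,P-1$ can populate a $P\times P$ augmented covariance matrix (ACM) \cite{Pillai}, whose eigenvalues reveal up to $P-1$ sources. The minimum redundancy array (MRA) maximizes $P$ for $N$ sensors \cite{MRA}. MRAs are found by computer search, while nested and coprime arrays reach the same order $P\asymp N^2$ in closed form \cite{Nested,Coprime}. Building on Hinich's beamformer \cite{Hinich}, Liu and Buck construct the ACM from a periodogram averaged over temporal frequency, and show in simulations that few snapshots then suffice for enumeration \cite{LB,LB2}. They keep the narrowband geometry, so six sensors operating from 80 to 120 Hz give $P=14$. This paper asks what the MRA becomes when it is designed for the averaged periodogram. For six sensors and the same band, the optimum is $P=80$.

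The wideband design problem differs from the narrowband problem in two ways. First, a long baseline supplies many lags, so the number of sensor pairs no longer bounds $P$. Second, baselines are needed on many scales, and a distant sensor sees a tight cluster as a single point, so most pairs can be redundant. The dilation of baselines with frequency is itself well known. It underlies multi-frequency synthesis in radio astronomy \cite{Conway} and the multi-frequency co-arrays of Moulton and Kassam \cite{Moulton}. BouDaher \textit{et al.} use it to fill the holes of coprime arrays \cite{BouDaher}, and Ahmed \textit{et al.} design small arrays jointly with a few frequencies \cite{Ahmed}. Wachowiak \textit{et al.} quantify how bandwidth lowers the sidelobes of randomly thinned arrays \cite{Wachowiak}. The closest design result is due to Zhou and Dai \cite{ZhouDai}, who give closed-form arrays for active imaging whose dilated sensor \textit{positions} cover an aperture. Positions supply only $N$ intervals, so for a frequency ratio $1+\eps$ such a covering takes at least on the order of $\eps^{-1}\log(1+\eps P)$ sensors. On the converse side, the pair decomposition of Callahan and Kosaraju \cite{CK} implies that the distances among $N$ points occupy $O(N)$ octaves, which limits $P$ to exponential growth. To our knowledge, earlier work identifies neither an optimal family for the dilated \textit{difference} co-array nor the dependence of its size on bandwidth.

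We propose two geometries. The alternating array is exactly optimal for every $N$ once the frequency ratio reaches the plastic number $\psi=1.3247\ldots$, the real root of $\psi^3=\psi+1$. This is a bandwidth of about 28\% of the center frequency, and the threshold is sharp (Theorem \ref{thm:exact}). The same number arises in the different problem of sets whose distances all lie in one geometric progression \cite{Przybylski}. For narrower bands, the shared coprime array reuses one subarray across many octaves and is optimal up to an absolute constant factor in $N$ (Theorem \ref{thm:order}). Finally, when diffuse fields are admitted, interpolation and all other processing can enlarge $P$ beyond our bounds by only a logarithmic factor (Theorem \ref{thm:any}).

\section{Problem Formulation}

\subsection{Wideband Signal Model}
Consider $M\geq2$ equally spaced frequencies $f_1<\cdots<f_M$. Write $\alpha_m=f_m/f_1$, $\rho=\alpha_M$ and $\eps=\rho-1$. The $N$ sensors lie at distinct real positions $z_1,\ldots,z_N$, measured in half wavelengths at $f_1$. The phasor vectors $\mathbf{x}_l(f_m)$, for snapshots $l=1,\ldots,L$, are independent, zero-mean and circular complex Gaussian, with covariance
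\begin{align}
[\R_m]_{n,n'}&=r\big(\alpha_m(z_n-z_{n'})\big)+\sigma^2\delta_{n,n'},\label{model}\\
r(\tau)&=\int_{[-1,1]}e^{-j\pi\tau u}\,d\mu(u).\nonumber
\end{align}
Here $\sigma^2$ is the noise power, and the finite positive measure $\mu$ distributes the source power over the directional cosine $u$. For $D$ planewaves, $\mu$ consists of $D$ atoms in $(-1,1]$. We assume that $\mu$ does not depend on $m$. Thus the source spectra are flat over the processed band, as in the simulations of \cite{LB}. The ensemble ACM is
\begin{equation}
\R^{(P)}=[r(k-k')]_{k,k'=0}^{P-1}+\sigma^2\mathbf{I},
\end{equation}
the covariance of a $P$-element uniform array with half-wavelength spacing. Logarithms are natural unless a base is shown.

\subsection{Co-array of the Averaged Periodogram}
Let $\hat\R_m$ be the sample covariance matrix in bin $m$. Up to normalization, the averaged periodogram of \cite{LB} is
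\begin{equation}\label{AP}
t(u)=\frac1M\sum_{m,n,n'}[\hat\R_m]_{n,n'}\,e^{j\pi\alpha_m(z_n-z_{n'})u}.
\end{equation}
A \textit{baseline} is a positive difference $d=z_n-z_{n'}$. As $M$ grows, the nonnegative lags in (\ref{AP}) fill the \textit{wideband co-array}
\begin{equation}
\Co=\{0\}\cup\bigcup_{\text{baselines }d}[d,\rho d].
\end{equation}
An array has \textit{order} $P$ if $\Co$ contains the integers $0,\ldots,P-1$. It has order $P$ \textit{with slack} $h\geq0$ if each of these integers is within distance $h$ of $\Co$. Let $P^*(N,\rho)$ be the largest order attainable with $N$ sensors, and let $N^*(P,\rho)$ be the fewest sensors attaining order $P$. A wideband MRA is an array that attains $P^*(N,\rho)$.

As with the narrowband MRA, this criterion concerns the ACM. It does not bound every method of counting ideal point sources. Under (\ref{model}), even one baseline samples a sum of $D$ exponentials, to which Prony's method applies. Section \ref{sec:any} gives the sense in which covering the lags is necessary.

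\section{Proposed Wideband Minimum Redundancy Arrays}

We first describe the two geometries and the enumeration scheme, and then prove optimality.

\subsection{Alternating Array}
Define integers by
\begin{equation}\label{rec}
a_1=0,\quad p_n=\lfloor\rho a_n\rfloor+1,\quad a_{n+1}=a_n+p_n.
\end{equation}
Start from $\mathbb{A}_1=\{0\}$. Form $\mathbb{A}_{n+1}$ by placing one sensor at distance $p_n$ beyond an end of $\mathbb{A}_n$, on the right for odd $n$ and on the left for even $n$. Then $\mathbb{A}_N$ has $N$ sensors and aperture $a_N$. Write $\kappa=1+\rho$. Since $a_2=1$, $a_{n+1}>\kappa a_n$ and $\rho a_{n+1}+1\leq\kappa(\rho a_n+1)$, we have
\begin{equation}\label{growth}
\rho\,\kappa^{N-2}<p_N\leq\kappa^{N-1},\qquad N\geq2.
\end{equation}

\begin{theorem}\label{thm:exact}
For all $\rho>1$ and $N\geq2$, $P^*(N,\rho)\leq p_N$. If $\rho\geq\psi$, then $\mathbb{A}_N$ has order $p_N$ and is a wideband MRA. If $1<\rho<\psi$, there are constants $C$ and $\theta<1+\rho$, depending only on $\rho$, such that $P^*(N,\rho)\leq C\theta^N$ for all $N$.
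\end{theorem}

In particular, $P^*(N,\rho)=p_N$ for all $N\geq 2$ if and only if $\rho\geq\psi$.

\subsection{Shared Coprime Array}
For small $\eps$, each octave of long lags requires on the order of $1/\eps$ baselines. A separate coprime array \cite{Coprime} for each octave would cost on the order of $\eps^{-1/2}$ sensors per octave. We reduce this cost by noting that an odd number is coprime to every power of two, so one subarray can serve many octaves.

Let $Q=\lceil1/\eps\rceil$, let $B\geq1$ be an integer, and let $G$ be the least odd integer with $G\geq\sqrt{BQ}$. A \textit{block} of $B$ octaves is the union of the subarrays
\begin{align}
\mathbb{Y}&=\{2^{B-1}\nu:\ \nu=0,\ldots,G-1\},\label{block}\\
\mathbb{X}_i&=2^iG\mathbb{Z}\cap[2^iQ,\ 2^{i+1}Q+2^{B-1}G),\quad0\leq i<B.\nonumber
\end{align}

\begin{lemma}\label{lem:block}
A block has at most $2\sqrt{BQ}+2^{B+1}$ sensors, and its wideband co-array contains $[Q,2^BQ]$.
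\end{lemma}

\textit{Proof.} Fix $i$ and an integer $q\in[Q,2Q)$. Because $G$ is odd, some $\nu\in\{0,\ldots,G-1\}$ makes $q+2^{B-1-i}\nu$ divisible by $G$. Then $2^iq+2^{B-1}\nu\in\mathbb{X}_i$, so $2^iq$ is a baseline. Since $\rho q\geq q+1$, these baselines cover $[2^iQ,2^{i+1}Q]$. Also $|\mathbb{X}_i|\leq Q/G+2^{B-1-i}+1$. The block therefore has at most $G+BQ/G+2^B+B-1$ sensors. The bound follows from $G<\sqrt{BQ}+2$ and $B+1\leq2^B$. $\blacksquare$

The shared coprime array is the union of a nested array for the lags up to $Q$ and dilated blocks of about $\frac12\log_2Q$ octaves each. Section \ref{sec:order} specifies it fully. For real $x>0$, define
\begin{equation}
\Psi(x,\eps)=\sqrt{\frac{\log(1+\eps x)}{\eps}}+\frac{\log(1+\eps x)}{\sqrt{\eps\log(1/\eps)}}.
\end{equation}

\begin{theorem}\label{thm:order}
Let $0<\eps\leq1/3$ and $P\geq2$. Then
\begin{equation}
\tfrac1{30}\Psi(P,\eps)\leq N^*(P,1+\eps)\leq70\,\Psi(P,\eps).
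\end{equation}
The shared coprime array meets the upper bound with integer positions in $[0,4P]$. Moreover, every array of order $P$ with slack $h$ has at least $\frac1{30}\Psi(P/(h+1),\eps)$ sensors.
\end{theorem}

The constants are not optimized. Up to absolute factors, the theorem gives three regimes:
\begin{equation}
N^*\asymp\begin{cases}
\sqrt P,&P\leq\eps^{-1},\\[2pt]
\sqrt{\eps^{-1}\log(1+\eps P)},&\eps^{-1}\leq P\leq\eps^{-2},\\[2pt]
\log P/\sqrt{\eps\log(1/\eps)},&P\geq\eps^{-2}.
\end{cases}
\end{equation}
Since $\psi<4/3$, Theorems \ref{thm:exact} and \ref{thm:order} together cover every bandwidth.

\subsection{Covariance Matrix Augmentation and Source Enumeration}
We apply lag redundancy averaging to the coefficients of (\ref{AP}). Fix $0<\beta<1$. For $1\leq k<P$, let $\tilde r(k)$ be the mean of $[\hat\R_m]_{n,n'}$ over all triples $(m,n,n')$ with
\begin{equation}\label{window}
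|\alpha_m(z_n-z_{n'})-k|\leq\beta.
\end{equation}
Let $\tilde r(0)$ be the mean of all diagonal entries. These values form the first column of a Hermitian Toeplitz matrix $\tilde\R$, with eigenvalues $\lambda_1\geq\cdots\geq\lambda_P$.

\begin{proposition}\label{prop}
Suppose the array has order $P$ and $n_*=\min\{M,\lfloor\beta(M-1)/(\eps P)\rfloor\}\geq1$. With $V=r(0)+\sigma^2$,
\begin{equation}\label{mse}
E\|\tilde\R-\R^{(P)}\|_F^2\leq P^2V^2\Big(\pi^2\beta^2+\frac{N^2}{Ln_*}\Big).
\end{equation}
Now fix the array, the band, $L\geq1$ and a scene of $D\leq P-1$ planewaves. With $\beta=M^{-1/3}$, the count $\hat D=\#\{i:\lambda_i-\lambda_P>M^{-1/4}\}$ equals $D$ with probability tending to one as $M\to\infty$.
\end{proposition}

\textit{Proof.} For $1\leq k<P$, choose a baseline with $k\in[d,\rho d]$. The points $\alpha_md$ span this interval with spacing at most $\eps P/(M-1)$. The window $[k-\beta,k+\beta]$ either contains the interval or meets it in length at least $\beta$. Hence at least $n_*$ triples satisfy (\ref{window}). Each averaged entry has variance $V^2/L$, each bin contributes at most $N^2$ entries, and the bins are independent. Thus $\operatorname{Var}\tilde r(k)\leq V^2N^2/(Ln_*)$. The bias is at most $\pi\beta V$ because $|r'|\leq\pi r(0)$. The diagonal estimate is unbiased and obeys the same variance bound. This proves (\ref{mse}).

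For $\beta=M^{-1/3}$, the right side of (\ref{mse}) is $O(M^{-2/3})$. By the Markov and Weyl inequalities, all eigenvalue errors are below $M^{-1/4}/2$ with probability tending to one. The Vandermonde factorization shows that $\R^{(P)}$ has $D$ eigenvalues above $\sigma^2$ and $P-D\geq1$ eigenvalues equal to $\sigma^2$. The claim follows. $\blacksquare$

Thus $L=1$ suffices, provided the snapshot is long enough to supply many bins.

\subsection{Optimality Proof for the Alternating Array}
This section proves Theorem \ref{thm:exact}. Sort the spacings between adjacent sensors as $g_1\leq\cdots\leq g_{N-1}$, and let $s_i=g_1+\cdots+g_i$. Every baseline is a sum of physically consecutive spacings. Let $b_i\leq s_i$ be the longest baseline that uses only spacings of index at most $i$, with $b_0=s_0=0$.

\begin{lemma}\label{lem:gap}
Suppose an array has order $P$ with slack $h$, and put $k_i=\lfloor\rho b_i+h\rfloor+1$. There is a least index $K\in\{0,\ldots,N-1\}$ with $k_K\geq P$, and
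\begin{equation}\label{gap}
g_{i+1}\leq k_i+h\quad\text{for }0\leq i<K.
\end{equation}
Consequently $P\leq(2h+1)\kappa^{N-1}$.
\end{lemma}

\textit{Proof.} If $k_i\leq P-1$, some $\tau\in\Co$ satisfies $|\tau-k_i|\leq h$, so $\tau>\rho b_i$. Then $\tau\in[d,\rho d]$ for a baseline with $b_i<d\leq k_i+h$. This baseline contains a spacing of index above $i$. Hence $i<N-1$ and $g_{i+1}\leq k_i+h$, which proves the first two claims. By (\ref{gap}), the quantity $\rho s_i+2h+1$ grows by a factor of at most $\kappa$ per step for $i<K$. It starts at $2h+1$, and at $i=K$ it is at least $k_K\geq P$. $\blacksquare$

Take $h=0$. Induction using (\ref{rec}) and (\ref{gap}) gives $s_i\leq a_{i+1}$ for $i\leq K$. Therefore $P\leq k_K\leq p_{K+1}\leq p_N$ for every $\rho>1$. Two cases complete the proof.

\textit{Case 1: $\rho\geq\psi$.} The array $\mathbb{A}_2=\{0,1\}$ has order $p_2$. Suppose $\mathbb{A}_n$ has order $p_n$, with $n\geq2$. Because the sides alternate, the next sensor is adjacent to the subarray $\mathbb{A}_{n-1}$. It creates the integer baselines
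\[
d_1=p_n,\quad d_2=p_n+a_{n-1},\quad d_3=p_n+a_n=a_{n+1}.
\]
Since $\rho^3-\rho\geq1$,
\[
\eps p_n\geq\eps\rho\kappa\,a_{n-1}=(\rho^3-\rho)a_{n-1}\geq a_{n-1}.
\]
Thus $d_2\leq\rho d_1$. It follows that
\[
d_3-1=d_2+(p_{n-1}-1)\leq\rho d_1+\rho a_{n-1}=\rho d_2.
\]
The three intervals $[d_i,\rho d_i]$ therefore contain every integer from $p_n$ to $\lfloor\rho d_3\rfloor=p_{n+1}-1$. Hence $\mathbb{A}_{n+1}$ has order $p_{n+1}$.

\textit{Case 2: $1<\rho<\psi$.} We show that three consecutive steps of nearly maximal growth create a hole. Precisely, there are $\eta\in(0,1)$ and $s_*>0$, depending only on $\rho$, such that no array of any order $P$ has an index $i\leq K-3$ with $s_i\geq s_*$ and
\begin{equation}\label{three}
s_{q+1}\geq(\kappa-\eta)s_q,\qquad q=i,i+1,i+2.
\end{equation}

Otherwise there is a sequence of arrays and indices satisfying (\ref{three}) with $\eta\to0$ and $s_i\to\infty$. For the three values of $q$, (\ref{gap}) gives
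\[
(\rho-\eta)s_q\leq g_{q+1}\leq\rho b_q+1\leq\rho s_q+1.
\]
Measure lengths in units of $s_i$. Along the sequence, $s_q-b_q\to0$ and
\begin{align*}
(b_i,b_{i+1},b_{i+2})&\to(1,\kappa,\kappa^2),\\
(g_{i+1},g_{i+2},g_{i+3})&\to(\rho,\rho\kappa,\rho\kappa^2).
\end{align*}
Let $I_0,I_1,I_2$ be segments of the array that realize $b_i,b_{i+1},b_{i+2}$. The spacings of index at most $i$ outside $I_0$ have total length $o(1)$. Since $s_{i+1}-b_{i+1}\to0$, the segment $I_1$ contains the spacing $g_{i+1}$ and overlaps $I_0$. By maximality it contains $I_0$. In the same way, $I_2$ contains $g_{i+2}$ and $I_1$. Because $g_{i+2}$ lies outside $I_1$, only two arrangements are possible, up to reflection and spacings of total length $o(1)$. Consider in each the baselines that use only spacings of index at most $i+2$.

\begin{itemize}
\item In the arrangement $(g_{i+2},g_{i+1},I_0)$, a baseline containing both $g_{i+1}$ and $g_{i+2}$ has length at least $w-o(1)$, where $w=\rho\kappa+\rho$. Any other has length at most $v+o(1)$, where $v=\rho\kappa$. Here $w-\rho v=\rho(2-\rho^2)>0$.
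\item In the arrangement $(g_{i+2},I_0,g_{i+1})$, the same statements hold with $w=\kappa^2$ and $v=\rho\kappa+1$. Here $w-\rho v=1+\rho-\rho^3>0$.
\end{itemize}

In both arrangements $w\leq\kappa^2$, and all remaining baselines have length at least $g_{i+3}\to\rho\kappa^2$. So $\Co$ misses an interval $(\rho v+o(1),w-o(1))$. In the original units this interval has length tending to infinity, so it eventually contains an integer. That integer is less than $\rho b_{i+2}<k_{i+2}\leq P-1$, a contradiction.

Now enlarge $s_*$ so that $\theta^3=(\kappa-\eta)(\kappa+1/s_*)^2$ is less than $\kappa^3$. For $q<K$ we have $s_{q+1}\leq\kappa s_q+1$. If $s_K\geq s_*$, the first $s_q$ to reach $s_*$ is thus at most $\kappa s_*+1$. After that, each step up to $K$ multiplies $s_q$ by at most $\kappa+1/s_*$, and any three consecutive steps multiply it by at most $\theta^3$. As $\theta>1$, in all cases $P\leq\rho s_K+1\leq C\theta^N$. $\blacksquare$

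\subsection{Optimality Proof for the Shared Coprime Array}\label{sec:order}
This section proves Theorem \ref{thm:order}. Write $\ell=\log(1/\eps)\geq\log3$.

\textit{Part 1: Construction.} Let $\Lambda=\log(1+\eps P)$, and note that $Q\leq4/(3\eps)$. For an integer $x\geq1$ and $n=\lceil\sqrt x\rceil$, the nested array $\{0,\ldots,n-1\}\cup\{n,2n,\ldots,n^2\}$ has all the baselines $1,\ldots,x$. It has at most $4\sqrt x$ sensors, all in $[0,4x]$.

If $P\leq Q+1$, use this array with $x=P-1$. Then $\eps P\leq5/3$, so $\Lambda\geq\eps P/2$ and $N\leq6\sqrt{\Lambda/\eps}$.

If $P>Q+1$, use it with $x=Q$ and set
\[
J=\lceil\log_2(P/Q)\rceil,\quad B=\min\{J,\lceil\tfrac12\log_2Q\rceil\}.
\]
Since $\eps P>1$, we have $J\leq2\Lambda/\log2\leq3\Lambda$. Split the $J$ octaves of $[Q,2^JQ]$ into $\lceil J/B\rceil\leq2J/B$ consecutive groups of at most $B$ octaves. For a group $[2^eQ,2^{e+B'}Q]$, add a block of $B'$ octaves dilated by $2^e$. By Lemma \ref{lem:block}, the union has order $P$. Each block has $G\leq2Q$, so its dilated positions lie in $[0,2^{J+1}Q]\subset[0,4P]$. Since $2^B\leq2\sqrt Q$, each block has at most $6\sqrt{BQ}$ sensors. Therefore
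\[
N\leq4\sqrt Q+12J\sqrt{Q/B}\leq16J\sqrt{Q/B}.
\]
If $B=J$, this is at most $32\sqrt{\Lambda/\eps}$. Otherwise $B\geq\ell/(2\log2)$, and it is at most $70\Lambda/\sqrt{\eps\ell}$.

\textit{Part 2: Counting all pairs.} Consider any array of order $P$ with slack $h$. Put $H=h+1$, and from now on let $\Lambda=\log(1+\eps P/H)$. Every real $\tau\in[0,P]$ is within $H$ of $\Co$. Under the measure $d\tau/(H+\eps\tau)$, the interval $[0,P]$ has mass $\Lambda/\eps$. For $d\geq0$, the $H$-neighborhood of $[d,\rho d]$ has length $2H+\eps d$, and $H+\eps\tau\geq\frac23(H+\eps d)$ on it. Its mass is thus at most 3. There are at most $\binom N2+1\leq N^2$ such neighborhoods, so
\begin{equation}\label{pairs}
\sqrt{\Lambda/\eps}\leq\sqrt3\,N.
\end{equation}
If $\Lambda\leq4\ell$, then $\Psi(P/H,\eps)\leq3\sqrt{\Lambda/\eps}$, and (\ref{pairs}) proves the lower bound.

\textit{Part 3: Counting pairs by scale.} Assume $\Lambda>4\ell$. We show that every scale needs many spacings, while each spacing serves only $O(\ell)$ octaves. Define
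\begin{equation}
F(s)=\sum_{i:\ g_i\leq2s/\eps}\min\Big\{1,\frac{2g_i}{\eps s}\Big\}.
\end{equation}
Fix $s\in[H/\eps,\eps P]$, and cut the array at every spacing longer than $2s/\eps$. In each piece, mark the leftmost sensor. Then move right, marking each sensor that is more than $\eps s/2$ from the previous mark. The spacings between two consecutive marks contribute at least 1 to $F(s)$. If piece $q$ has $n_q+1$ marks, then $\sum_qn_q\leq F(s)$. The number of pairs of marks in a common piece is therefore $\sum_qn_q(n_q+1)/2\leq F(s)^2$.

Let $\tau\in[s,s/\eps]$. Then $\tau\leq P$ and $H\leq\eps\tau$, so some baseline $d$ satisfies $d\leq(1+\eps)\tau$ and $\rho d\geq(1-\eps)\tau$. The latter gives $d\geq(1-2\eps)\tau$. Since $d\leq2s/\eps$, both of its sensors lie in one piece. Move each to the nearest mark at or to its left. This changes the length by at most $\eps s/2\leq\eps\tau/2$, and yields two distinct marks at a distance
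\[
d'\in[(1-5\eps/2)\tau,\ (1+3\eps/2)\tau].
\]
For a given $d'$, this confines $\log\tau$ to an interval of length
\[
\log\frac{1+3\eps/2}{1-5\eps/2}\leq\tfrac32\eps+3\eps\log6\leq7\eps,
\]
where we used the convexity of $-\log(1-5\eps/2)$ on $[0,1/3]$. As $\log\tau$ ranges over an interval of length $\ell$, we obtain
\begin{equation}\label{Flow}
F(s)\geq\sqrt{\ell/(7\eps)}.
\end{equation}

Integrate (\ref{Flow}) against $ds/s$ over $[H/\eps,\eps P]$. This range has mass $\log(e^\Lambda-1)-\ell\geq\Lambda-2\ell\geq\Lambda/2$. A single spacing $g$ contributes at most
\[
\int_{\eps g/2}^\infty\min\Big\{1,\frac{2g}{\eps s}\Big\}\frac{ds}s=\log\frac4{\eps^2}+1\leq5\ell.
\]
Hence $5\ell N\geq(\Lambda/2)\sqrt{\ell/(7\eps)}$, so $\Lambda/\sqrt{\eps\ell}\leq27N$. Adding (\ref{pairs}) gives $\Psi(P/H,\eps)\leq30N$. $\blacksquare$

\subsection{Converse Proof for Arbitrary Estimators}\label{sec:any}
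Criteria such as minimum description length \cite{WK} and MDLgap \cite{LB} use only eigenvalues. One might hope to estimate the eigenvalues of $\R^{(P)}$ from a co-array with large holes. This section shows that, over all angular power distributions, the data required grow exponentially with the width of any hole in the first half of the lags. The proof uses the standard two-point method \cite{Tsybakov}.

\begin{theorem}\label{thm:any}
Let $\sigma^2=1$ and $P\geq2$. Suppose that for every probability measure $\mu$ on $[-1,1]$, an estimator based on the $ML$ phasor vectors returns all ordered eigenvalues of $\R^{(P)}$ to within $1/24$, with probability at least $3/4$. Put $h=\lceil\log(2MLN^2)\rceil$. Then the array has order $\lfloor P/2\rfloor+1$ with slack $h$. Consequently
\begin{equation}\label{any1}
P\leq(4h+2)(1+\rho)^{N-1},
\end{equation}
and, if $\eps\leq1/3$,
\begin{equation}\label{any2}
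N\geq\tfrac1{30}\Psi\big(P/(2h+2),\eps\big).
\end{equation}
\end{theorem}

\textit{Proof.} Suppose an integer $0\leq k\leq P/2$ is farther than $h$ from $\Co$. Then $k>h$, since $0\in\Co$. Let $\phi$ be the density of a sum of $h$ independent variables uniform on $[-1/h,1/h]$. It is even and supported in $[-1,1]$. Define the probability measures
\[
d\mu_0=\phi(u)\,du,\qquad d\mu_1=\phi(u)(1+\sin\pi ku)\,du.
\]
Their correlation functions are
\begin{align*}
r_0(\tau)&=\Big(\frac{\sin(\pi\tau/h)}{\pi\tau/h}\Big)^h,\\
r_1(\tau)&=r_0(\tau)+\frac{r_0(\tau-k)-r_0(\tau+k)}{2j}.
\end{align*}

We first separate the eigenvalues. Let $\mathbf{S}_0,\mathbf{S}_1$ be the two ensemble ACMs without the noise term. Both are positive semi-definite with trace $P$. Since $r_0$ is real and $r_1-r_0$ is imaginary,
\begin{align*}
\operatorname{tr}\mathbf{S}_1^2-\operatorname{tr}\mathbf{S}_0^2
&=\sum_{|i|<P}(P-|i|)\,|r_1(i)-r_0(i)|^2\\
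&\geq\frac{P-k}2\Big(1-\frac1{2\pi}\Big)^2>\frac P6.
\end{align*}
Here we kept the terms $i=\pm k$ and used $|r_0(2k)|\leq1/(2\pi)$. The left side is at most $2P$ times the largest absolute difference between corresponding ordered eigenvalues. That difference therefore exceeds $1/12$. The estimator's success events under $\mu_0$ and $\mu_1$ are then disjoint, so the two laws of the data have total variation distance at least $1/2$. By Pinsker's inequality, their Kullback--Leibler divergence is at least $1/2$.

We next bound the divergence from above. For $\tau\in\Co$, both $|\tau-k|$ and $\tau+k$ exceed $h$, so $|r_1(\pm\tau)-r_0(\pm\tau)|\leq\pi^{-h}$. Let $\boldsymbol\Sigma_0,\boldsymbol\Sigma_1\succeq\mathbf{I}$ be the two covariances of one phasor vector, and let $\mathbf{E}=\boldsymbol\Sigma_1-\boldsymbol\Sigma_0$. The sum of the two directed divergences for this vector is
\[
\operatorname{tr}(\boldsymbol\Sigma_0^{-1}\mathbf{E}\boldsymbol\Sigma_1^{-1}\mathbf{E})\leq\|\mathbf{E}\|_F^2\leq N^2\pi^{-2h}.
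\]
The total divergence is at most $MLN^2\pi^{-2h}<1/2$, a contradiction. Lemma \ref{lem:gap} and Theorem \ref{thm:order} now give (\ref{any1}) and (\ref{any2}). $\blacksquare$

Conversely, take $\beta$ to be a small constant multiple of $1/P$ in (\ref{mse}). For fixed $\rho$, any array of order $P$ then meets the requirement of Theorem \ref{thm:any} with $L=1$ and $M=O(N^2P^4)$. For fixed $\rho\geq\psi$ and $ML$ polynomial in $P$, (\ref{growth}) and (\ref{any1}) show that no array and estimator meeting this requirement can save more than $O(\log\log P)$ sensors over the alternating array. For $\eps\leq1/3$, the right side of (\ref{any2}) is at least $\Psi(P,\eps)/60$ whenever $2h+2\leq\sqrt{\eps P}$.

\section{Numerical Examples}

The values in this section follow directly from (\ref{rec}) and (\ref{block}). They describe co-array sizes and are not Monte Carlo results.

\subsection{Wide bands}
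Table \ref{tab} compares the optimal wideband orders with those of the restricted narrowband MRAs \cite{MRA}. For the 80--120 Hz band of \cite{LB}, $\rho=3/2$, and a translate of $\mathbb{A}_6$ is
\[
\{0,\,13,\,15,\,16,\,21,\,53\}.
\]
Its baselines $1,2,3,5,8,13,16,21,32,40,53$ cover every integer lag through 79. The resulting ACM can enumerate 79 sources, compared with 13 for the ACM in \cite{LB}, and no placement of six sensors has a higher order. The larger ACM requires a longer aperture and depends on the flat-spectrum assumption.

\begin{table}[t]
\centering
\caption{Largest ACM dimension $P$ for $N$ sensors}\label{tab}
\begin{tabular}{l|rrrrrr}
$N$&3&4&5&6&7&8\\\hline
Restricted narrowband MRA&4&7&10&14&18&24\\
$\rho=4/3$&5&11&26&61&142&331\\
$\rho=3/2$&5&13&32&80&200&500\\
$\rho=2$&9&27&81&243&729&2187
\end{tabular}
\end{table}

\subsection{Narrow bands}
Small $\eps$ is relevant when the spectra are flat only over a narrow sub-band. For $\eps=0.01$ and $B=3$, we have $Q=100$ and $G=19$. The block consists of $4\cdot\{0,\ldots,18\}$, $19\cdot\{6,\ldots,14\}$, $38\cdot\{6,\ldots,12\}$ and $76\cdot\{6,\ldots,11\}$. These 38 distinct sensors cover every real lag in $[100,800]$. Covering the same interval with one dilated position per sensor takes $\lceil\log8/\log1.01\rceil=209$ sensors.

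\section{Conclusion}
This paper posed the minimum redundancy problem for the co-array of the frequency-averaged periodogram, for sources with flat spectra. For frequency ratios at or above the plastic number, a one-line recursion solves the problem for every number of sensors. Below that threshold, sharing a coprime subarray across octaves attains the minimum sensor count up to an absolute constant factor. When diffuse fields are admitted, the lower bounds extend to every estimator of the ACM eigenvalues, with a logarithmic loss in $P$. The exact growth rate below the plastic number and the optimal number of frequency bins remain open.

\end{document}
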